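# Optimal Regret for Graphical Bandits Without the Graphs, for Every Graph and Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian bandits with side observations given by hidden, time-varying feedback graphs. Liu, Zheng and Shroff (2018) bounded the regret of Thompson Sampling in this model by $\tilde O(\sqrt{\beta_0T})$, where $\beta_0$ is the independence number and $T$ is the horizon. We determine how far such a bound can be improved by using any other property of the graphs. For every graph $G$ and horizon $T$ we define an explicit quantity $\Phi(G,T)$, and prove that every policy suffers regret $\Omega(\Phi(G,T))$ on some sequence of copies of $G$. A variant of Thompson Sampling that knows neither the graphs nor the horizon attains $O(\Phi(G,T))$ under every prior. Both constants are universal. The optimal regret depends on the in-degrees as well as the independent sets, and it can be polynomially smaller than $\sqrt{\beta_0T}$. On a threshold graph with $K$ actions, it is $\Theta(K^{1/5}T^{3/5})$ for $\sqrt K\le T\le K^3$.

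## 1 Introduction

**Table 1: Regret bounds and the range in which they are known to be tight**

| Reference | Graphs | Regret | Tight within | Range |
|---|---|---|---|---|
| *Non-stochastic rewards* | | | | |
| Kocák and Carpentier (2023) | Known, fixed | In terms of domination numbers | Logarithms | All $G$, $T$ |
| Chen et al. (2023) | Known, fixed | $\sqrt{T\sum_j\log(1+k_j)}$ | Constants | Disjoint cliques of sizes $k_j$, large $T$ |
| *Stochastic rewards* | | | | |
| Cohen et al. (2016) | Hidden, varying | $\tilde O(\sqrt{\beta_0T})$ | Logarithms | All $G$, $T\gtrsim\beta_0^3$ |
| Liu et al. (2018), Bayesian | Hidden, varying | $\tilde O(\sqrt{\beta_0T})$ | Logarithms | All $G$, $T\gtrsim\beta_0^3$ |
| This paper, Bayesian | Hidden, varying | $\Phi(G,T)$ | Constants | All $G$, $T$ |

In a graphical bandit, playing an action also reveals the rewards of its out-neighbors in a feedback graph. In the setting *without the graphs*, the graph may change in every round, and the learner sees only the neighborhood of the action it played.

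Liu, Zheng and Shroff (2018) analyzed two policies in this setting: Thompson Sampling (TS-N) and its mixture with uniform sampling (TS-U). They obtained Bayesian regret $\tilde O(\sqrt{\beta_0T})$. The matching lower bound for a given graph, due to Mannor and Shamir (2011), requires $T\ge374\beta_0^3$. For a network with a thousand mutually unconnected users, this is more than $10^{11}$ rounds.

At shorter horizons, it can pay to play a bad action that has many neighbors. A learner without the graphs cannot aim at such a hub, but it can hit one by chance. Liu et al. give this as the intuition for the uniform sampling in TS-U. Their analysis, however, uses uniform sampling only to keep probabilities away from zero. This leaves open how much hidden hubs are worth, and whether some policy can use them better than uniform sampling does.

A guarantee stated in terms of graph invariants must hold however the vertices are relabeled in each round. We therefore fix an arbitrary graph $G$ and find the optimal regret against sequences of its relabelings. Our contributions are as follows.

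- We prove a lower bound of order $\Phi(G,T)$ for every graph and horizon (Theorem 1). It holds for a product prior on Bernoulli actions, even if the learner knows $G$ and is shown each graph after playing.
- We give a parameter-free policy, TS-F, that matches this bound within a universal constant (Theorem 2). Hence no graph invariant gives a guarantee of better order than $\Phi$ (Corollary 1).
- We show that TS-N, and TS-U with its published exploration rates, can be polynomially worse than $\Phi$ (Section 5). With a rate tuned to the graph, TS-U is within a logarithmic factor of optimal on every graph (Proposition 3).

### 1.1 Related Work

Cohen et al. (2016) introduced the setting without the graphs and gave an elimination algorithm for it. After Liu et al. (2018), Thompson Sampling with graph feedback was studied by Bubeck and Sellke (2019), who treat directed graphs without forced exploration, and by Lykouris et al. (2019), who prove gap-dependent bounds. These results are all expressed through independent sets.

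The closest work is that of Kocák and Carpentier (2023). They showed that $\sqrt{\beta_0T}$ can be the wrong rate when $T<\beta_0^3$, and found the non-stochastic minimax regret of every known, fixed graph within logarithmic factors. Their algorithm explores dominating sets, which cannot be located in our setting, and the resulting rates differ polynomially from ours.

The logarithmic factors have been studied when the graphs are revealed. Eldowa et al. (2023) proved the bound $O(\sqrt{\beta_0T\log(eK/\beta_0)})$ for undirected graphs, and Chen et al. (2023) found the exact order for disjoint cliques. Esposito et al. (2022) consider hidden graphs with independent random edges, at horizons long enough to estimate the edge probabilities.

Our proofs borrow several ideas. Making all actions outside a chosen set worthless is the approach of Mannor and Shamir and of Kocák and Carpentier. Moving a revealing action at random appears in Alon et al. (2015) and Arora et al. (2019). Chen et al. compare a null instance with a mixture of alternatives. Proposition 2 uses the regret decomposition of Russo and Van Roy (2014) in the manner of Bubeck and Liu (2013), with action-dependent widths like those of Lattimore (2015). To our knowledge, the invariant $\Phi$, the lower bound for arbitrary graphs, and the policy with its coverage bound are new.

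## 2 Problem Formulation

### 2.1 Stochastic Bandit Model

The actions are $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. A distribution $p^*$ on $[0,1]^K$ is drawn from a known prior. Given $p^*$, the reward vectors $Y_1,Y_2,\dots$ are i.i.d. with law $p^*$ and mean vector $\mu$. Let $A^*$ be the first maximizer of $\mu$. A policy that plays $A_t$ in round $t$ has Bayesian regret
$$\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T(\mu_{A^*}-\mu_{A_t}).$$
Under a *Bernoulli product prior*, the means $\mu_i$ are independent, and the rewards are independent Bernoulli variables given $\mu$.

### 2.2 Graph Feedback Model

All graphs are directed graphs on $\mathcal K$ that contain every self-loop. An undirected edge is a pair of opposite arcs. Let $\mathrm{In}(i)$ and $\mathrm{Out}(i)$ be the neighborhoods of $i$, let $d_i=|\mathrm{In}(i)|$, and let $\beta_0(G)$ be the independence number. For a vector $y$, write $y(S)=\sum_{i\in S}y_i$. Logarithms are natural, and $\asymp$ means equality within universal constant factors.

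The sequence $G_1,G_2,\dots$ is deterministic and hidden. In round $t$ the learner observes $(i,Y_{t,i})$ for all $i\in\mathrm{Out}_t(A_t)$. A *relabeling* of $G$ is a graph on $\mathcal K$ isomorphic to $G$.

**Definition 1** (Soft independence number). For $\lambda\ge0$, a vector $y\in[0,\infty)^K$ is *$\lambda$-admissible* if
$$y_i\le\exp\Big(-y(\mathrm{In}(i))-\frac{\lambda d_i}{K}\Big)\qquad\text{for all }i. \tag{1}$$
Let $\sigma(G,\lambda)$ be the maximum of $y(\mathcal K)$ over such vectors.

To interpret (1), suppose that each action $j$ is played $y_j/\epsilon^2$ times and that $\lambda/\epsilon^2$ further plays are uniform. The right side of (1) is then roughly the chance that an $\epsilon$-suboptimal action $i$ still looks optimal.

If $y$ is $\lambda$-admissible and $s\ge0$, then $e^{-s}y$ is $(\lambda+s)$-admissible. Thus $\sigma(G,\cdot)$ is continuous as well as positive and nonincreasing. For every independent set $S$,
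$$\frac12\sum_{i\in S}e^{-\lambda d_i/K}\le\sigma(G,\lambda)\le\sum_{i\in\mathcal K}e^{-\lambda d_i/K}. \tag{2}$$
For the left inequality, take $y_i=\frac12e^{-\lambda d_i/K}$ on $S$ and zero elsewhere.

**Definition 2** (Optimal rate). Let $\epsilon^*$ be the unique positive solution of $\sigma(G,\epsilon^3T)=\epsilon^2T$, and set
$$\Phi(G,T)=T\min\{1,\epsilon^*\}.$$

Note that $\epsilon\le\epsilon^*$ if and only if $\sigma(G,\epsilon^3T)\ge\epsilon^2T$. Also $\Phi(G,T)\le\sqrt{T\sigma(G,0)}$.

### 2.3 Thompson Sampling

Let $\mathcal F_t$ be the history before round $t$, and let $\alpha_t(i)=\mathbb P(A^*=i\mid\mathcal F_t)$. This posterior is computed from the observed rewards alone. TS-N samples $A_t$ from $\alpha_t$. TS-U samples it from $\pi_t=(1-\epsilon_t)\alpha_t+\epsilon_t/K$. Liu et al. propose the rates $\epsilon_t=1/\sqrt T$ and $\epsilon_t=1/t$.

## 3 A Lower Bound for Every Graph

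In this section we turn an admissible vector into a hard instance. The first step extracts a set of actions that is hard to observe both from inside and from outside.

**Lemma 1.** *Suppose that $\lambda>0$ and $\sigma(G,\lambda)\ge m>2$. There are a set $U$ with $|U|\le K/2$ and integer levels $l(i)\ge1$, $i\in U$, such that*

*(a) $\sum_{i\in U}e^{-l(i)}\ge m/17$;*

*(b) $\sum_{i\in U\cap\mathrm{Out}(j)}e^{-l(i)}/l(i)\le2$ for every $j\in U$;*

*(c) $d_i/K\le l(i)/\lambda$ for every $i\in U$.*

We hide the best action at $i\in U$ with probability proportional to $e^{-l(i)}$, and give reward zero to all actions outside $U$. In each round we shuffle the actions outside $U$, which hides the hubs. We also shuffle each level, so that the learner cannot direct its side observations at the promising actions of that level.

With gap of order $\epsilon$, a best action of level $l$ then goes unnoticed until it has been observed about $l/\epsilon^2$ times. Properties (b) and (c) show that the learner cannot afford these observations.

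**Theorem 1.** *For every $G$ and $T$ there is a Bernoulli product prior with the following property. For every policy there is a deterministic sequence $G_1,\dots,G_T$ of relabelings of $G$ on which*
$$\mathbb E[R(T)]\ge10^{-4}\,\Phi(G,T).$$
*This holds even if the policy knows $G$ and $T$ and is shown $G_t$ after round $t$.*

Since the bound holds on average over a prior, it also bounds the frequentist minimax regret from below.

## 4 Thompson Sampling with Frozen Posteriors

In this section we show that Theorem 1 is tight. Our policy alternates between ordinary Thompson Sampling and TS-U with a frozen posterior. Freezing makes the observation counts independent of the reward noise. The counts then certify the accuracy reached so far, and this accuracy becomes the next exploration rate.

Define the width
$$\omega(s,u)=\min\Big\{1,\sqrt{\log(e+s/u)/s}\Big\},$$
with $\omega(s,u)=1$ if $su=0$.

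> **Algorithm 1: TS-F**
>
> Set $q_0=\alpha_1$ and $\gamma_0=1$. For epochs $k=0,1,2,\dots$:
>
> 1. **Frozen rounds:** play $2^k$ independent draws from $(1-\gamma_k/2)q_k+\gamma_k/(2K)$. Let $N_k(i)$ be the number of these rounds in which $i$ is observed.
> 2. **Updating the rate:** set $w_k=\sum_iq_k(i)\,\omega\big(N_k(i),2^kq_k(i)\big)$ and $\gamma_{k+1}=\min\{\gamma_k,w_k\}$.
> 3. **Thompson rounds:** for $2^k$ rounds, sample $A_t$ from the current posterior $\alpha_t$.
> 4. **Freezing:** set $q_{k+1}=\alpha_{\tau_k}$, where $\tau_k$ is a uniformly random Thompson round of this epoch.

First we bound the certificate $w_k$ by the soft independence number.

**Proposition 1.** *Let $\epsilon,m>0$, and consider $n$ rounds whose graphs satisfy $\sigma(G_t,\epsilon m)\le m$. Let $q$ be a distribution on $\mathcal K$, and let the actions be independent draws from a distribution $\pi\ge q/2+\epsilon/(2K)$. If $N_i$ counts the observations of $i$, then*
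$$\mathbb E\sum_iq_i\,\omega(N_i,nq_i)\le64\sqrt{m/n}.$$

Next we show that a certificate controls all later Thompson rounds. Regard the times $\tau_k$ as drawn in advance and included in $\mathcal F_1$, and put $\tau_{-1}=1$. Let $\mathcal H_j$ be the $\sigma$-algebra generated by $\mathcal F_{\tau_{j-1}}$ and the actions, but not the rewards, of the frozen rounds of epoch $j$.

**Proposition 2.** *Let $j\le k$ and $E\in\mathcal H_j$, and let $\mathcal T_k$ be the set of Thompson rounds of epoch $k$. Then*
$$\mathbb E\Big[\mathbf 1_E\sum_{t\in\mathcal T_k}(\mu_{A^*}-\mu_{A_t})\Big]\le3\cdot2^k\,\mathbb E[\mathbf 1_Ew_j].$$

**Theorem 2.** *For every prior, every graph sequence and every $T$, the regret of TS-F satisfies*
$$\mathbb E[R(T)]\le1600\max_{t\le T}\Phi(G_t,T).$$

Theorem 2 needs no independence across actions. Together with Theorem 1, it gives the following characterization.

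**Corollary 1.** *For every nonempty family $\mathcal G$ of graphs closed under relabeling, and every $T$,*
$$\sup_{\text{prior}}\ \inf_{\text{policy}}\ \sup_{G_1,\dots,G_T\in\mathcal G}\mathbb E[R(T)]\ \asymp\ \max_{G\in\mathcal G}\Phi(G,T).$$

TS-F attains this rate for all families at once. In the worst case, knowing the family and the horizon and seeing each graph after playing are together worth only a constant factor.

We can now also assess the general bound of Liu et al. Their Theorem 2, stated for rewards that are independent across actions, says that TS-U with constant rate $\epsilon$ satisfies
$$\mathbb E[R(T)]\le\epsilon T+\sqrt{\tfrac12H(\alpha_1)\sum_{t=1}^T\mathbb E[Q_t]},\qquad Q_t=\sum_i\frac{\pi_t(i)}{\pi_t(\mathrm{In}_t(i))}, \tag{3}$$
where $H(\alpha_1)\le\log K$ is the entropy.

**Proposition 3.** *Let $\Phi=\max_{t\le T}\Phi(G_t,T)<T$. For $\epsilon=\Phi/T$, the right side of (3) is $O\big(\Phi\sqrt{\log K\log(KT)}\big)$.*

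So the worst-case guarantee that (3) gives at the best rate can be improved by at most a logarithmic factor, on any graph.

## 5 Examples

We now evaluate $\Phi$ on several graphs. The *threshold graph* joins $i$ and $j$ whenever $i+j>K$.

**Proposition 4.** *Every graph satisfies $\Phi(G,T)\le\sqrt{2\beta_0T\log(eK/\beta_0)}$. For the following undirected graphs, $\Phi(G,T)$ is within universal constants of the minimum of $T$ and the listed rate.*

| Graph | Rate |
|---|---|
| Disjoint cliques of sizes $k_j$ | $\sqrt{T\sum_j\log(1+k_j)}$ |
| Star | $\sqrt{KT}$ |
| Threshold graph | $\min\{\sqrt{KT},\ K^{1/5}T^{3/5}\}$ |
| Complete bipartite, equal sides | $\min\{\sqrt{KT},\ T^{2/3}\log^{1/3}(e+K^3/T)\}$ |

The first row is the rate of Chen et al., here attained in the Bayesian model with hidden, changing cliques.

The last three graphs all have independence, maximum acyclic subgraph and clique cover numbers of order $K$. Each has a dominating set of size at most two. A learner shown the graphs in advance therefore gets $O(T^{2/3}\log^{1/3}K)$ on all three by exploring and then committing. Without the graphs, their optimal regrets at $T=K$ are of order $K$, $K^{4/5}$ and $K^{2/3}\log^{1/3}K$, respectively.

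The published policies miss these rates.

**Proposition 5.** *Let $G_t=G$ for all $t$, with $\beta_0=\beta_0(G)\ge2$. For TS-U with deterministic rates, let $B=\sum_{t\le T}\epsilon_t$, so that $B=0$ for TS-N. There is a Bernoulli product prior under which*
$$\mathbb E[R(T)]\ge\frac{T}{100}\min\big\{1,(T/\beta_0+B)^{-1/2}\big\}.$$

On the complete bipartite graph with $T=K$, TS-N can thus have regret $\Omega(K)$. For TS-U the bound is $\Omega(K/\sqrt{\log K})$ with $\epsilon_t=1/t$, and $\Omega(K^{3/4})$ with $\epsilon_t=1/\sqrt T$. TS-F has regret $O(K^{2/3}\log^{1/3}K)$.

## 6 Conclusion

We have determined, within universal constants, the optimal Bayesian regret against hidden relabelings of any graph at any horizon. Hidden hubs can reduce regret polynomially, and uniform sampling at a self-tuned rate uses them as well as any policy can.

Two questions remain. Our upper bound uses the prior, and we do not know whether a prior-free policy attains $\Phi$ within a constant. Our lower bound relabels the graph in every round, so it does not determine the regret for a hidden graph that stays fixed.

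## References

- N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren (2015). Online learning with feedback graphs: Beyond bandits. *COLT*.
- R. Arora, T. V. Marinov and M. Mohri (2019). Bandits with feedback graphs and switching costs. arXiv:1907.12189.
- S. Bubeck and C.-Y. Liu (2013). Prior-free and prior-dependent regret bounds for Thompson Sampling. *NIPS*.
- S. Bubeck and M. Sellke (2019). First-order Bayesian regret analysis of Thompson Sampling. arXiv:1902.00681.
- H. Chen, Y. He and C. Zhang (2023). On interpolating experts and multi-armed bandits. arXiv:2307.07264.
- A. Cohen, T. Hazan and T. Koren (2016). Online learning with feedback graphs without the graphs. *ICML*.
- K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi (2023). On the minimax regret for online learning with feedback graphs. *NeurIPS*.
- E. Esposito, F. Fusco, D. van der Hoeven and N. Cesa-Bianchi (2022). Learning on the edge: Online learning with stochastic feedback graphs. arXiv:2210.04229.
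- T. Kocák and A. Carpentier (2023). Online learning with feedback graphs: The true shape of regret. *ICML*.
- T. Lattimore (2015). The Pareto regret frontier for bandits. *NIPS*.
- F. Liu, Z. Zheng and N. Shroff (2018). Analysis of Thompson Sampling for graphical bandits without the graphs. arXiv:1805.08930.
- T. Lykouris, É. Tardos and D. Wali (2019). Feedback graph regret bounds for Thompson Sampling and UCB. arXiv:1905.09898.
- S. Mannor and O. Shamir (2011). From bandits to experts: On the value of side-observations. *NIPS*.
- T. S. Motzkin and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.
- D. Russo and B. Van Roy (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39.

## A Proof of Lemma 1

Take a $\lambda$-admissible $y$ with $y(\mathcal K)\ge m$. The self-loops force $y_i<1$. On the support of $y$, put $l(i)=\lceil\log(1/y_i)\rceil\ge1$. Then
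$$y_i/e\le e^{-l(i)}\le y_i,\qquad y(\mathrm{In}(i))+\lambda d_i/K\le l(i).$$
The second inequality gives (c).

Let $x_i=e^{-l(i)}/l(i)$ on the support and $x_i=0$ elsewhere. Then
$$\sum_jy_j\,x(\mathrm{Out}(j))=\sum_ix_i\,y(\mathrm{In}(i))\le y(\mathcal K).$$
By Markov's inequality, the set $U'$ of support points $j$ with $x(\mathrm{Out}(j))\le2$ has $y(U')\ge m/2>1$. In particular $|U'|\ge2$.

Let $U$ consist of the $\lfloor|U'|/2\rfloor$ elements of $U'$ with the largest $y_i$. Then $|U|\le K/2$ and (b) holds. Finally $y(U)\ge m/6$, which gives (a) because $6e<17$. ∎

## B Proof of Theorem 1

Put $\Phi=\Phi(G,T)$, $\epsilon=\Phi/T$, $m=\epsilon^2T$ and $\lambda=\epsilon^3T$. Then $\sigma(G,\lambda)\ge m$.

A *needle prior* is specified by a set $U$, a random element $I\in U$ and a gap $\delta$. The rewards are independent Bernoulli variables, with mean $\frac12+\delta$ at $I$, mean $\frac12$ on the rest of $U$, and mean $0$ outside $U$. We construct a needle prior and an independent random sequence of relabelings under which every policy has regret at least $\Phi/2400$.

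This suffices. Give each $i\in U$ independently the mean $\frac12+\delta$ with probability $\mathbb P(I=i)/2$, and the mean $\frac12$ otherwise. Under this product prior, $i$ is the only raised action with probability at least $\mathbb P(I=i)/4$. Regret is nonnegative, so every policy has regret at least $\Phi/9600$ on average over the graph sequence, and hence on some fixed sequence.

**The case $m<6400$.** Take $G_t=G$, $U=\{1,2\}$, $I$ uniform and $\delta=1/(4\sqrt T)$. Given $I$, the law of all rewards up to round $T$ is within total variation distance
$$\tfrac12\sqrt{(1+4\delta^2)^T-1}<0.27$$
of their law with $\delta=0$. Hence $\mathbb P(A_t=I)\le0.77$ in every round. The regret is at least $0.23\,\delta T\ge\sqrt T/20$, while $\Phi=\sqrt{mT}<80\sqrt T$.

**The instance for $m\ge6400$.** Take $U$ and the levels from Lemma 1. Let $U_l$ be the set of actions of level $l$, and put
$$W_l=|U_l|e^{-l},\qquad W=\sum_lW_l\ge\frac m{17},\qquad h=\frac{1600}{\epsilon^2},\qquad\delta=\frac{\epsilon}{480}.$$
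Sums over $l$ run over the nonempty levels. Note that $T/h=m/1600\ge4$.

Let $\mathbb P(I=i)=e^{-l(i)}/W$. Independently in each round, obtain $G_t$ from $G$ by a uniformly random permutation that preserves every $U_l$ and $\mathcal K\setminus U$.

We first modify the policy. When it is about to play outside $U$ for the $(\lfloor\epsilon T\rfloor+1)$-th time, it switches permanently to a fixed action in $U$. On this event the gaps of the original policy sum to at least $\epsilon T/2$, and the switch adds at most $\delta T\le\epsilon T/2$. So the regret at most doubles. From now on, the policy plays outside $U$ at most $\epsilon T$ times.

**Exposure of a level.** For $a\in U$, let $\rho(a,l)$ be the probability that $a\to i$ in $G_t$, where $i\in U_l\setminus\{a\}$. By symmetry it does not depend on $i$. Set it to zero if there is no such $i$.

Playing $a$ reveals at least $|U_l|\rho(a,l)$ members of $U_l$ in expectation. Every $G_t$ satisfies (b), so $\sum_lW_l\,\rho(a,l)/l\le2$. Define
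$$M_l(t)=\sum_{s\le t:\,A_s\in U}\rho(A_s,l),\qquad M_l=M_l(T).$$
On every sample path $\sum_lW_lM_l/l\le2T$, and therefore
$$\sum_lW_l\,\mathbf 1\{M_l>hl\}\le2T/h. \tag{4}$$
For $a\notin U$ and $i\in U_l$, property (c) and $|U|\le K/2$ give
$$\mathbb P(a\to i\text{ in }G_t)\le\max_{v\in U_l}\frac{d_v}{K-|U|}\le\frac{2l}{\lambda}. \tag{5}$$

**Truncated alternatives.** Generate the rewards from independent stacks, so that the $s$-th observation of an action reads entry $s$ of its stack. Under $P_0$, all stacks in $U$ consist of fair coins. Under $P_i'$, the first $\lfloor17h\,l(i)\rfloor$ entries of stack $i$ have mean $\frac12+\delta$, and everything else is as under $P_0$.

Let $L_i=dP_i'/dP_0$. Under $P_0$ the $L_i$ are independent with mean one, and
$$E_0L_i^2\le(1+4\delta^2)^{17hl(i)}\le e^{l(i)/2}. \tag{6}$$
Let $P'$ be the law obtained by drawing $I$ and then using $P_I'$. Let $T_i$ count the plays of $i$, and let $S_i$ count its observations in the other rounds. We bound the probabilities of three events.

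*The needle is rarely played often.* At most $T/h$ actions have $T_i>h$. By Cauchy–Schwarz and (6),
$$P'(T_I>h)=\frac1WE_0\sum_{i\in U}e^{-l(i)}L_i\mathbf 1\{T_i>h\}\le\frac1W\sqrt{W}\sqrt{\frac Th}\le\sqrt{\frac{17}{1600}}<\frac18.$$

*Its level is rarely well exposed.* Let $\bar L_l$ be the average of $L_i$ over $U_l$. Independence and (6) give $E_0|\bar L_l-1|\le(e^{l/2}/|U_l|)^{1/2}$. Thus
$$
\begin{aligned}
P'\big(M_{l(I)}>h\,l(I)\big)&=\frac1W\sum_lW_l\,E_0\big[\bar L_l\mathbf 1\{M_l>hl\}\big]\\
&\overset{(i)}{\le}\frac{2T}{hW}+\frac1W\sum_l\sqrt{W_le^{-l/2}}\\
&\overset{(ii)}{\le}\frac{34}{1600}+\sqrt{\frac2W}<\frac18,
\end{aligned}
$$
where $(i)$ uses (4), and $(ii)$ uses Cauchy–Schwarz and $\sum_{l\ge1}e^{-l/2}<2$.

*Low exposure gives few side observations.* Fix $i\in U_l$. The graph $G_t$ is independent of $(A_t,M_l(t))$. Separating the plays inside and outside $U$, and using (5),
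$$
\begin{aligned}
E_i'\big[S_i\mathbf 1\{M_l\le hl\}\big]&\le E_i'\sum_t\mathbf 1\{M_l(t)\le hl,\ A_t\ne i,\ A_t\to i\text{ in }G_t\}\\
&\le hl+\epsilon T\cdot\frac{2l}\lambda\le2hl.
\end{aligned}
$$
By Markov's inequality, $P_i'(M_l\le hl,\ S_i>16hl)\le1/8$.

**Conclusion.** With $P'$-probability at least $5/8$, we have $T_I\le h\le T/4$ and $T_I+S_I\le17h\,l(I)$. On this event only the biased entries of stack $I$ are read. The event therefore has the same probability when the whole stack is biased, which is the needle prior.

Every play of an action other than $I$ costs at least $\delta$. So the modified policy has regret at least $\frac58\cdot\frac34\,\delta T$. The original policy has at least half of this, which exceeds $\delta T/5=\Phi/2400$. ∎

## C Proof of Proposition 1

The width $\omega(s,u)$ is nonincreasing in $s$. It satisfies $\omega(s/2,u)\le\sqrt2\,\omega(s,u)$ and $\omega(s,u)\ge\min\{1,s^{-1/2}\}$.

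The count $N_i$ is a sum of independent indicators, with total mean $\nu_i=\sum_t\pi(\mathrm{In}_t(i))$. By Chebyshev's inequality,
$$\mathbb P(N_i<\nu_i/2)\le\min\{1,4/\nu_i\}\le2\,\omega(\nu_i,nq_i).$$
Hence
$$\mathbb E\,\omega(N_i,nq_i)\le4\,\omega(\nu_i,nq_i). \tag{7}$$

Fix $M\ge m$. Call $i$ *starved* in round $t$ if
$$Mq_i\le\exp\big(-2M\pi(\mathrm{In}_t(i))\big).$$
We have $2M\pi\ge Mq+\epsilon m/K$. So the restriction of $Mq$ to the starved actions is $\epsilon m$-admissible for $G_t$, and these actions have $q$-mass at most $m/M$. Consequently, the actions starved in more than half of the rounds have $q$-mass at most $2m/M$.

Let $i$ be any other action, and put $z=Mq_i>0$ and $\Lambda=\log(e+1/z)$. In a round where $i$ is not starved,
$$2M\pi(\mathrm{In}_t(i))\ge\max\{\log(1/z),z\}\ge\Lambda/4.$$
The term $z$ comes from the self-loop. For the last inequality, use $\Lambda<2$ if $z\ge1/2$, and $e+1/z\le z^{-4}$ if $z\le1/2$. It follows that $\nu_i\ge n\Lambda/(16M)$, and so
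$$\omega(\nu_i,nq_i)^2\le\frac{16M}{n\Lambda}\log\Big(e+\frac{\Lambda}{16z}\Big)\le\frac{16M}{n\Lambda}(\Lambda+\log\Lambda)\le\frac{32M}n.$$

Let $x_0=8\sqrt{m/n}$. For $x\ge x_0$, the choice $M=nx^2/32$ gives
$$q\{i:\omega(\nu_i,nq_i)>x\}\le x_0^2/x^2.$$
Integrating this tail yields $\sum_iq_i\,\omega(\nu_i,nq_i)\le2x_0$. Now apply (7). ∎

## D Proof of Proposition 2

Write $n=2^j$, $q=q_j$, $N_i=N_j(i)$ and $\omega_i=\omega(N_i,nq_i)$. These are $\mathcal H_j$-measurable because the graphs are deterministic. We use two facts.

First, $q_j$ and $\gamma_j$ are determined by $\mathcal F_{\tau_{j-1}}$, and the frozen actions are drawn from them with fresh randomness. Therefore $\mathbb P(A^*=i\mid\mathcal H_j)=q_i$.

Second, whether $i$ is observed in round $t$ is decided before $Y_t$ is drawn. So, given $\mathcal H_j$ and $p^*$, the successive observations of $i$ from the start of epoch $j$ are i.i.d. with mean $\mu_i$. Extend them to an infinite sequence if necessary. Let $\hat\mu_{i,s}$ be the average of the first $s$ of them, with $\hat\mu_{i,0}=0$.

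For $t\in\mathcal T_k$, let $s_t(i)\ge N_i$ be the number of these observations made before round $t$. Put $V_t(i)=\hat\mu_{i,s_t(i)}-\omega_i$. Both $V_t$ and $E$ are $\mathcal F_t$-measurable, and $A_t$ has the same law as $A^*$ given $\mathcal F_t$. Hence
$$\mathbb E[\mathbf 1_E(\mu_{A^*}-\mu_{A_t})]=\mathbb E[\mathbf 1_E(\mu_{A^*}-V_t(A^*))]+\mathbb E[\mathbf 1_E(V_t(A_t)-\mu_{A_t})]. \tag{8}$$

**The first term.** Sample means form a reverse martingale, and the rewards have variance at most $1/4$. Doob's $L^2$ inequality gives
$$\mathbb E\Big[\sup_{s\ge N_i}|\hat\mu_{i,s}-\mu_i|\ \Big|\ \mathcal H_j,p^*\Big]\le\min\{1,N_i^{-1/2}\}\le\omega_i.$$
Since $A^*$ is a function of $p^*$, the first term of (8) is at most $2\,\mathbb E[\mathbf 1_E\omega_{A^*}]=2\,\mathbb E[\mathbf 1_Ew_j]$.

**The second term.** Each play of $i$ increases $s_t(i)$. Therefore
$$\sum_{t\in\mathcal T_k}(V_t(A_t)-\mu_{A_t})\le\sum_i\sum_{s\ge N_i}(\hat\mu_{i,s}-\mu_i-\omega_i)_+.$$
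If $\omega_i=1$, the inner sum vanishes. Otherwise $N_i\omega_i^2=\Lambda$, where $\Lambda=\log(e+N_i/(nq_i))\ge1$. By Hoeffding's inequality, the conditional expectation of the inner sum is at most
$$\sum_{s\ge N_i}\int_{\omega_i}^\infty e^{-2sx^2}dx\le\sum_{s\ge N_i}\frac{e^{-2s\omega_i^2}}{4N_i\omega_i}\overset{(i)}{\le}\frac{e^{-2\Lambda}}{2N_i\omega_i^3}\overset{(ii)}{\le}\frac{nq_i\omega_i}{2\Lambda^2},$$
where $(i)$ uses $1-e^{-2x}\ge x/2$ on $[0,1]$, and $(ii)$ uses $e^{-2\Lambda}\le nq_i/N_i$. Summing over $i$ gives at most $nw_j/2$.

Thus the sum of (8) over $\mathcal T_k$ is at most $(2\cdot2^k+2^j/2)\,\mathbb E[\mathbf 1_Ew_j]$. ∎

## E Proof of Theorem 2

Let $\epsilon=\max_{t\le T}\Phi(G_t,T)/T$ and $m=\epsilon^2T$. The claim is trivial if $\epsilon=1$. Otherwise $\sigma(G_t,\epsilon m)\le m$ for all $t\le T$. We may set $G_t=G_T$ for $t>T$ and bound the regret of complete blocks of rounds.

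Applying (2) to a single vertex gives $m\ge\frac12e^{-m}$. Hence
$$\epsilon T\ge m>1/3. \tag{9}$$

Let $\kappa=\inf\{k:w_k<\epsilon\}$ and $a_k=\mathbb E[w_{\min\{\kappa,k\}}]$. The event $\{\kappa\ge k\}$ belongs to $\mathcal F_{\tau_{k-1}}$, and on it $\gamma_k\ge\epsilon$. Applying Proposition 1 conditionally on $\mathcal F_{\tau_{k-1}}$,
$$a_k\le\epsilon+\mathbb E[\mathbf 1\{\kappa\ge k\}w_k]\le\epsilon+64\sqrt{m/2^k}.$$

**Thompson rounds.** Apply Proposition 2 to the events $\{\kappa=j\}\in\mathcal H_j$ for $j<k$, and to $\{\kappa\ge k\}\in\mathcal H_k$. These events partition the sample space. So the Thompson rounds of epoch $k$ have total regret at most $3\cdot2^ka_k$.

**Frozen rounds.** The time $\tau_k$ is uniform on $\mathcal T_k$, and it is independent of $p^*$ and of the play through epoch $k$. The expected gap of a draw from $q_{k+1}$ therefore equals the average regret over $\mathcal T_k$, which is at most $3a_k$. Also $\gamma_{k+1}\le w_{\min\{\kappa,k\}}$, so uniform sampling adds at most $a_k/2$ per round. The $2^{k+1}$ frozen rounds of epoch $k+1$ thus have regret at most $7\cdot2^ka_k$.

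**Summation.** The Thompson rounds of epoch $k$ start in round $3\cdot2^k-1\ge2^{k+1}$. Counting the first round separately,
$$\mathbb E[R(T)]\le1+10\sum_{k:\,2^k\le T/2}2^ka_k\le1+10\,\epsilon T+\frac{640\sqrt{mT/2}}{1-2^{-1/2}}\le1+1556\,\epsilon T.$$
By (9), this is at most $1600\,\epsilon T$. ∎

## F Proof of Proposition 3

Let $m=\epsilon^2T$, so that $\sigma(G_t,\epsilon m)\le m$ and (9) holds. Fix $t$, and let $r_i=\pi_t(\mathrm{In}_t(i))\ge\epsilon d_i/K$.

For $x\ge m$, let $S=\{i:r_i\le1/x\}$ and $y=e^{-2}x\,\pi_t\mathbf 1_S$. Each $i\in S$ satisfies
$$y_i\le y(\mathrm{In}_t(i))\le e^{-2},\qquad\epsilon md_i/K\le mr_i\le1.$$
So $y$ is $\epsilon m$-admissible, which gives $\pi_t(S)\le e^2m/x$. By (9), $K/(\epsilon m)\le9KT$. Therefore
$$Q_t=\int_0^{K/\epsilon}\pi_t\{i:r_i\le1/x\}\,dx\le m+e^2m\log(9KT).$$
Substitute this into (3) and use $\sqrt{mT}=\Phi$. ∎

## G Proof of Proposition 4

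**General bound.** Let $y\neq0$ be $0$-admissible, with total mass $v$. The Motzkin–Straus (1965) theorem, applied to the complement of the underlying undirected graph, states that
$$\sum_iy_i^2+2\sum_{\text{edges }\{i,j\},\,i\ne j}y_iy_j\ge v^2/\beta_0.$$
Combining this with (1) and Jensen's inequality,
$$\frac{v^2}{2\beta_0}\le\sum_iy_i\,y(\mathrm{In}(i))\le\sum_iy_i\log\frac1{y_i}\le v\log\frac Kv.$$
So either $v\le\beta_0$ or $v\le2\beta_0\log(K/\beta_0)$. Now use $\Phi\le\sqrt{T\sigma(G,0)}$.

**Disjoint cliques.** The largest admissible mass $v$ on a clique of size $k$ solves $v+\log v=\log k-\lambda k/K$. At $\lambda=0$ we have $v\asymp\log(1+k)$, and $v$ decreases with $\lambda$ at rate at most $k/K$. Hence
$$\sigma(G,0)\asymp\sum_j\log(1+k_j),\qquad\sigma(G,\lambda)\ge\sigma(G,0)-\lambda.$$
It follows that $\epsilon^*\ge\min\{1,\sqrt{\sigma(G,0)/(2T)}\}$, which matches $\Phi\le\sqrt{T\sigma(G,0)}$.

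**Star.** Applying (2) to the leaves gives $\frac K4e^{-2\lambda/K}\le\sigma(G,\lambda)\le K$. Hence $\frac14\min\{1,\sqrt{K/T}\}\le\epsilon^*\le\sqrt{K/T}$.

**Threshold graph.** Here $i\le d_i\le2i$, and the vertices $i\le K/2$ are independent. By (2), $\sigma(G,\lambda)\le\min\{K,K/\lambda\}$. For $\lambda\le K$, taking $S=\{i\le\min(K/2,K/\lambda)\}$ gives $\sigma(G,\lambda)\ge\frac1{64}\min\{K,K/\lambda\}$.

Let $\epsilon_0=\min\{1,\sqrt{K/T},(K/T^2)^{1/5}\}$, and note that $\epsilon_0^3T\le K$. The two bounds give $\epsilon_0/8\le\min\{1,\epsilon^*\}\le\epsilon_0$.

**Complete bipartite graph.** By (2), $\frac K4e^{-\lambda}\le\sigma(G,\lambda)\le Ke^{-\lambda/2}$. With $r=K/T^{1/3}$ and $\lambda=(\epsilon^*)^3T$, Definition 2 gives
$$\tfrac r4e^{-\lambda}\le\lambda^{2/3}\le re^{-\lambda/2}.$$
Thus $\lambda\asymp r^{3/2}$ for $r\le1$, and $\lambda\asymp\log(e+r)$ for $r\ge1$. Finally, $\epsilon^*T=\lambda^{1/3}T^{2/3}$. ∎

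## H Proof of Proposition 5

Take the needle prior with $I$ uniform on a maximum independent set $U$, and with
$$\delta=\tfrac16\min\{1,(T/\beta_0+B)^{-1/2}\}.$$
Run TS-U with the associated product prior from Appendix B. Its posterior $\alpha_t$ is supported on $U$, so it plays outside $U$ at most $B$ times in expectation.

Under the null law with $\delta=0$, the expected number of observations of an action, averaged over $U$, is therefore at most $T/\beta_0+B$. The divergence from a fair coin to a coin of mean $\frac12+\delta$ is at most $4\delta^2$. By the chain rule, Pinsker's inequality and Jensen's inequality, under the needle prior
$$\mathbb P(A_t=I)\le\frac1{\beta_0}+\sqrt{2\delta^2(T/\beta_0+B)}\le\frac34.$$
The regret is thus at least $\delta T/4$ under the needle prior, and at least $\delta T/16$ under the product prior. ∎
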